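# Cyclic lower semicontinuity and weighted sums in stably solvable vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which discontinuities of a vector-valued objective are compatible with the Weierstrass theorem. The objective is a bounded mapping from a compact metric space into the dual of a separable Banach space, ordered by the dual of a closed pointed cone $K$ of weights. We call it stably solvable if efficient solutions exist after adding any weak-∗ continuous mapping and restricting to any non-empty closed set. We prove an existence principle that assumes no semicontinuity. For a solid ordering cone and a relatively norm-compact image, it shows that weakly minimal solutions exist under all norm-continuous perturbations exactly when no sum of jumps at distinct points is strictly negative. We disprove a conjecture of Kogut, Manzo and Nechay on lower semicontinuous weighted sums and find a substitute. Every stably solvable mapping has a nontrivial weighted sum that is lower semicontinuous outside a countable set if and only if $K$ has a weakly compact base. For $n$ criteria with the componentwise order, the downward jumps of some normalized weighted sum add up to $O(\sqrt n)$ times the largest jump of the objective, and this order is sharp.

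## 1. Introduction

The purpose of this paper is to determine how much semicontinuity is needed to solve a vector optimization problem, and whether weighted sums can detect it. In the scalar case the answer is classical: a bounded function $f$ on a compact metric space is lower semicontinuous if and only if $f+g$ attains its minimum for every continuous $g$.

For vector-valued mappings many sufficient conditions are known (see [4, 5, 14]). Kogut, Manzo and Nechay [11] introduced a particularly weak one, $(\Lambda,\sigma\times\tau)$-lower semicontinuity. They showed that it does not force any nontrivial weighted sum to be lower semicontinuous. Their example is unbounded, and at the end of Section 4 of [11] they conjectured that a bounded one cannot exist.

The conjecture is false (Example 3). The question behind it remains: can solvability survive continuous perturbations when no weighted sum accounts for it? Our answer uses the set $\Sigma_f$ of all finite sums of jumps of $f$ taken at *distinct* points. For bounded mappings on compact metric spaces, under the standing assumptions of Section 2, we prove the following.

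- Every mapping has a point at which all possible improvements lie in the closure of $\Sigma_f+\Lambda$, where $\Lambda$ is the ordering cone (Theorem 1). This leads to a sufficient and a necessary condition for stable solvability, which agree when $\Sigma_f+\Lambda$ is weak-∗ closed (Theorem 2). In general no condition on the jumps alone is exact for efficient solutions (Example 2).
- For weakly minimal solutions there is an exact condition. If $\Lambda$ is solid and the image of $f$ is relatively norm compact, they exist under all norm-continuous perturbations if and only if $\Sigma_f\cap(-\operatorname{int}\Lambda)=\emptyset$ (Theorem 3).
- If the cone of weights has a weakly compact base, the last condition forces a nontrivial weighted sum to be lower semicontinuous outside a countable set (Theorem 4). In finite dimensions its downward jumps can be made summable, with a bound of sharp order $\sqrt n$ for $\mathbb R^n_+$.
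- For every other cone of weights there is a stably solvable mapping on $[0,1]$ all of whose nontrivial weighted sums fail to be lower semicontinuous at uncountably many points (Theorem 5). This applies to the natural order of $L^p(0,1)$, $1<p\le\infty$.

Let us indicate the closest earlier work. For $\mathbb R^n_+$, the one-point case of our condition is, up to sign, the reciprocal upper semicontinuity of Simon [17] and Reny [15]. It weakens the semicontinuity of the sum of payoffs used in [7]. Acyclicity and transfer continuity [3, 19] give existence for a fixed problem. The perturbation results of [16] start from a semicontinuous weighted sum or from an existing solution. Bases of cones also govern the density of weighted-sum solutions [6], which is a different question.

The proof of Theorem 1 applies Wallace's compactness argument [20] to a variant of Easton's strong chains [9]. The rounding in Theorem 4 follows Lovász, Spencer and Vesztergombi [13]. Theorem 5 is related to the failure of the Steinitz lemma in infinite dimensions [10] and uses van Aardenne-Ehrenfest's theorem on irregularities of distribution [1].

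## 2. Notation and Preliminaries

Throughout, $(X_\partial,\sigma)$ is a non-empty compact metrizable space, for instance a bounded weakly closed subset of a separable reflexive space with its weak topology. Let $V$ be a separable real Banach space and let $Y=V^*$ carry the weak-∗ topology $\tau$. Let $K\subset V$ be a nontrivial closed convex pointed cone whose dual cone
$$\Lambda=\{y\in Y:\langle y,\lambda\rangle\ge0\ \ \forall\lambda\in K\}$$
is also pointed. We write $y\le z$ if $z-y\in\Lambda$. Interiors refer to the norm, and $\Lambda$ is *solid* if $\operatorname{int}\Lambda\ne\emptyset$. A *base* of $K$ is a convex set $B\subset K\setminus\{0\}$ meeting each ray of $K$ exactly once.

All objective mappings are norm bounded. Unless stated otherwise, a continuous mapping $g:X_\partial\to Y$ is continuous for $\tau$. Such a mapping is bounded by the Banach–Steinhaus theorem. A continuous mapping on a closed subset of $X_\partial$ extends continuously to $X_\partial$ by Dugundji's theorem [8]. Recall that closed balls of $Y$ are $\tau$-compact and $\tau$-metrizable.

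**Definition 1** (see [11]). Let $F\subset X_\partial$ and $f:X_\partial\to Y$. A point $x\in F$ is a *$(\Lambda,\tau)$-efficient* (briefly, *efficient*) solution for $f$ on $F$ if
$$\operatorname{cl}_\tau f(F)\cap(f(x)-\Lambda)=\{f(x)\}.$$
For solid $\Lambda$, it is *weakly minimal* if $f(F)\cap(f(x)-\operatorname{int}\Lambda)=\emptyset$.

**Definition 2.** A mapping $f$ is *stably solvable* if $f+g$ has an efficient solution on $F$ for every continuous $g$ and every non-empty closed $F\subset X_\partial$.

Let $L(f,x)$ be the set of all $\tau$-limits of sequences $f(z_k)$ with $z_k\to x$. Constant sequences are allowed. By compactness,
$$\operatorname{cl}_\tau f(X_\partial)=\bigcup_{x\in X_\partial}L(f,x).\tag{2.1}$$

**Definition 3.** The elements of $D_f(x)=L(f,x)-f(x)$ are the *jumps* of $f$ at $x$. Put
$$\Sigma_f=\{d_1+\dots+d_N:\ N\ge1,\ d_i\in D_f(x_i),\ x_1,\dots,x_N\text{ distinct}\}.$$
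We call $f$ *cyclically lower semicontinuous* if $\Sigma_f\cap(-\Lambda)=\{0\}$. For solid $\Lambda$, we call it *weakly cyclically lower semicontinuous* if $\Sigma_f\cap(-\operatorname{int}\Lambda)=\emptyset$.

Clearly $0\in D_f(x)$. For continuous $g$ and closed $F$ we have
$$D_{f+g}(x)=D_f(x),\qquad \Sigma_{(f+g)|_F}\subset\Sigma_f.\tag{2.2}$$

For $\lambda\in V$ let $f_\lambda=\langle f(\cdot),\lambda\rangle$. The *gap* of $f_\lambda$ at $x$ is
$$\gamma_\lambda(x)=\max_{d\in D_f(x)}\langle -d,\lambda\rangle\ge0.$$
It is the difference between $f_\lambda$ and its lower semicontinuous envelope, so it vanishes exactly at the points of lower semicontinuity. Moreover,
$$\sum_{x\in X_\partial}\gamma_\lambda(x)=\sup_{s\in\Sigma_f}\langle -s,\lambda\rangle.\tag{2.3}$$
Following [11], the *cone of semicontinuity* is $K_f^\sigma=\{\lambda\in K:\gamma_\lambda\equiv0\}$.

*Remark 1.* For $Y=\mathbb R$, both notions in Definition 3 reduce to lower semicontinuity. The $(\Lambda,\sigma\times\tau)$-lower semicontinuity of [11] implies the one-point condition $D_f(x)\cap(-\Lambda)=\{0\}$. It holds automatically at every efficient solution [11, Proposition 2].

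No bound on the number of points can be imposed in Definition 3.

*Example 1.* Let $X_\partial=[0,1]$ and $\Lambda=\mathbb R^2_+$. Let $f=(-1,1)$ at $N$ points, $f=(N+\frac12,-N+\frac12)$ at one further point, and $f=0$ elsewhere. The $N+1$ nonzero jumps add up to $(-\frac12,-\frac12)$. No non-empty proper subfamily has its sum in $-\Lambda$.

## 3. Existence of efficient solutions under continuous perturbations

We begin with a principle that requires no semicontinuity.

**Theorem 1.** *Let $h:X_\partial\to Y$ be bounded and let $S=\operatorname{cl}_\tau h(X_\partial)$. Then there is $x\in X_\partial$ such that*
$$(S-h(x))\cap(-\Lambda)\subset\operatorname{cl}_\tau(\Sigma_h+\Lambda).\tag{3.1}$$
*If $h(X_\partial)$ is relatively norm compact, $x$ can be chosen so that (3.1) holds with the norm closure on the right.*

*Proof.* Let $\theta$ denote $\tau$ in the first case and the norm topology in the second. In both cases $S$ is $\theta$-compact.

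*Step 1: a preorder on $S$.* A *move* is a triple $(x,a,b)$ with
$$a\in L(h,x),\qquad b\in S,\qquad b\le h(x).$$
A *chain* from $y\in S$ to $y'\in S$ is a list of moves $(x_i,a_i,b_i)$, $1\le i\le N$, where $N\ge0$. Put $b_0=y$ and $a_{N+1}=y'$. For a seminorm $q$, the *$q$-cost* of the chain is
$$\sum_{i=0}^Nq(a_{i+1}-b_i).$$
Let $R(y)$ consist of those $y'\in S$ which, for every $\theta$-continuous seminorm $q$, are reached from $y$ by a chain of $q$-cost less than $1$.

The empty chain shows that $y\in R(y)$. Applying the definition to $2q$ and using the triangle inequality, we see that $R(y)$ is $\theta$-closed. Concatenating chains shows in the same way that $R(y')\subset R(y)$ whenever $y'\in R(y)$.

By compactness, a nested family of sets $R(y_\alpha)$ has a common point $y$, and $R(y)$ is contained in all of them. Zorn's lemma therefore gives a set $R(y_0)$ that is minimal under inclusion. Thus
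$$b\in R(y_0)\ \Longrightarrow\ y_0\in R(b).\tag{3.2}$$
By (2.1), choose $x$ with $y_0\in L(h,x)$.

*Step 2: a closed chain through distinct points.* Let $b\in S$ with $b\le h(x)$, and fix $q$. Since $(x,y_0,b)$ is a move, $b\in R(y_0)$. By (3.2) there is a chain from $b$ to $y_0$ of cost less than $1$. Appending $(x,y_0,b)$ gives a chain from $b$ to $b$ of the same cost, with
$$x_N=x,\qquad b_N=b_0=b.\tag{3.3}$$
If $x_i=x_k$ with $i<k$, replace the moves $i,\dots,k$ by the single triple $(x_i,a_i,b_k)$. This is again a move. The replacement preserves (3.3) and only deletes terms from the cost. We may therefore assume that $x_1,\dots,x_N$ are distinct.

*Step 3: summation.* The vector $r=\sum_{i=0}^{N-1}(a_{i+1}-b_i)$ satisfies $q(r)<1$. By (3.3), $r=\sum_{i=1}^N(a_i-b_i)$. Hence
$$b-h(x)+r=\sum_{i=1}^N\bigl(a_i-h(x_i)\bigr)+\sum_{i=1}^{N-1}\bigl(h(x_i)-b_i\bigr)\in\Sigma_h+\Lambda.$$
As $q$ was arbitrary, $b-h(x)\in\operatorname{cl}_\theta(\Sigma_h+\Lambda)$. ∎

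**Theorem 2.** *For a bounded mapping $f$, each of the following conditions implies the next:*

1. *$\operatorname{cl}_\tau(\Sigma_f+\Lambda)\cap(-\Lambda)=\{0\}$;*
2. *$f$ is stably solvable;*
3. *$f$ is cyclically lower semicontinuous.*

*If $\Sigma_f+\Lambda$ is $\tau$-closed, they are equivalent.*

*Proof.* The first implication follows from (2.2) and Theorem 1, applied to $(f+g)|_F$.

Suppose that condition 3 fails. Then $s=d_1+\dots+d_N\in-\Lambda\setminus\{0\}$ for some nonzero jumps $d_i\in D_f(x_i)$ at distinct points. Define
$$c_1=0,\qquad c_{i+1}=c_i-d_i+s/N,\qquad g(x_i)=c_i-d_i-f(x_i).\tag{3.4}$$
Then $c_{N+1}=c_1$ and $(f+g)(x_i)=c_{i+1}-s/N$.

Choose $z_i^k\to x_i$ with $f(z_i^k)\to f(x_i)+d_i$ in $\tau$. Since $d_i\ne0$, we may assume that all the points $x_i,z_i^k$ are different. They form a closed set $F$. Put
$$g(z_i^k)=c_i-s/k-f(z_i^k).$$
Then $g$ is continuous on $F$, and we extend it to $X_\partial$. The set
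$$(f+g)(F)=\{c_i-s/k:\ 1\le i\le N,\ k\ge1\}$$
is a union of strictly decreasing sequences. Hence there is no efficient solution on $F$.

Finally, since $\Lambda$ is pointed, condition 3 implies $(\Sigma_f+\Lambda)\cap(-\Lambda)=\{0\}$. This proves the last assertion. ∎

*Remark 2.* The set $\Sigma_f+\Lambda$ is closed when $\Sigma_f$ is finite. It is also closed when $\Lambda=\mathbb R^n_+$ and all jumps lie in $\mathbb Z^n$, as happens for counting criteria and integer fixed charges.

The next example shows that no condition on the jumps alone characterizes stable solvability in general.

*Example 2.* Let $X_\partial=[-1,1]$, $\Lambda=\mathbb R^2_+$, $x_k=2^{-k}$ for $k\ge0$, and
$$d_0=(-1,1),\qquad d_k=2^{-k}(\tfrac12,-1)\quad(k\ge1).$$
Let $f^1$ and $f^2$ equal $-d_k$ at $x_k$ and vanish elsewhere, except that $f^1(-1)=f^2(0)=(-1,-1)$. Both mappings have the same collection of jump sets, and both are cyclically lower semicontinuous.

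The mapping $f^2$ is stably solvable. Indeed, let $h=f^2+g$ and let $F$ be closed. We have $h(z)\ge h(0)+(\frac12,\frac12)$ for all small $z\ne0$. Thus, whether or not $0\in F$, we may delete a small punctured neighbourhood of $0$ from $F$ without changing the efficient solutions. Only finitely many nonzero jumps remain, and Theorem 2 applies.

The mapping $f^1$ is not stably solvable. Put $p=-\sum_kd_k=(\frac12,0)$ and $p_k=2^{-k-1}p$. Let $y_0=0$ and $y_{k+1}=y_k-d_k-p_k$, so that $y_k\to0$. Choose distinct points $z_k^m\in(x_{k+1},x_k)$, $m\ge1$, tending to $x_k$ as $m\to\infty$. On the closed set formed by $0$ and all $x_k,z_k^m$, define a continuous mapping by
$$g(0)=0,\qquad g(x_k)=y_k-p_k,\qquad g(z_k^m)=y_k-p_k+p_k/m.$$
The image of this set under $f^1+g$ is the union of the strictly decreasing sequences $(y_k-p_k+p_k/m)_{m\ge1}$.

For weakly minimal solutions, however, the jumps give an exact criterion, and restriction to subsets is not needed for the converse.

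**Theorem 3.** *Let $\Lambda$ be solid and let $f(X_\partial)$ be relatively norm compact. The following are equivalent:*

1. *$f$ is weakly cyclically lower semicontinuous;*
2. *for every norm-continuous $g$, the mapping $f+g$ has a weakly minimal solution on every non-empty closed subset of $X_\partial$;*
3. *for every norm-continuous $g$, it has a weakly minimal solution on $X_\partial$.*

*Proof.* Under condition 1, the open set $-\operatorname{int}\Lambda$ misses $\Sigma_f+\Lambda$, and hence its norm closure. Condition 2 then follows from (2.2) and the second part of Theorem 1. Clearly 2 implies 3.

Suppose that $s=d_1+\dots+d_N\in-\operatorname{int}\Lambda$, with $d_i\in D_f(x_i)$ at distinct points. Let $A=\{x_1,\dots,x_N\}$. Choose a norm-continuous $g_0$ taking the values (3.4) on $A$, and put
$$h_0=f+g_0,\qquad L=\bigcup_{i=1}^NL(h_0,x_i).$$
Then $c_i\in L$, so $h_0(x_i)=c_{i+1}-s/N\in L+\operatorname{int}\Lambda$.

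To treat the remaining points, fix $e\in\operatorname{int}\Lambda$ and set
$$\omega(z)=\inf\{t\ge0:\ h_0(z)+te\in L+\Lambda\}.$$
This function is bounded and vanishes on $A$. If $\operatorname{dist}(z_k,A)\to0$, every subsequence of $h_0(z_k)$ has a further subsequence converging in norm to a point of $L$. Hence $\omega(z_k)\to0$. The nondecreasing function
$$m(r)=\sup\{\omega(z):\operatorname{dist}(z,A)\le r\}$$
therefore tends to $0$ as $r\to0$. Consequently
$$\varphi(z)=\operatorname{dist}(z,A)+\int_1^2m\bigl(t\operatorname{dist}(z,A)\bigr)\,dt$$
is continuous, vanishes on $A$, and exceeds $\omega$ outside $A$.

Let $h=h_0+\varphi e$. Then $h(X_\partial)\subset L+\operatorname{int}\Lambda$, and $L$ lies in the norm closure of $h(X_\partial)$. It follows that $h(X_\partial)\subset h(X_\partial)+\operatorname{int}\Lambda$. Thus no point is weakly minimal, and condition 3 fails. ∎

## 4. Cyclically lower semicontinuous mappings and their weighted sums

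The conjecture of [11] concerns a bounded $(\Lambda,\sigma\times\tau)$-lower semicontinuous mapping on a bounded weakly closed subset of a reflexive space. It asserts that $K_f^\sigma\ne\{0\}$ if $\Lambda$ is a Daniell cone and $K$ has a quasi-interior point. It fails even for two polynomial criteria.

*Example 3.* Let $X_\partial$ be the unit ball of $\ell^2$ with the weak topology, and let $K=\Lambda=\mathbb R^2_+$. Put
$$f(x)=\bigl(r^2,(1-r)^2\bigr),\qquad r=4\|x\|^2(1-\|x\|^2).$$
The image is compact and its points are pairwise incomparable. Hence every point is efficient, and $f$ is $(\Lambda,\sigma\times\tau)$-lower semicontinuous by Remark 1.

Write $f_\lambda(x)=\psi(\|x\|^2)$. For $0\le t<t'\le1$, the vectors $\sqrt t\,e_1+\sqrt{t'-t}\,e_k$ converge weakly to $\sqrt t\,e_1$. If $\lambda\in K_f^\sigma$, it follows that $\psi$ is nondecreasing on $[0,1]$. Since $\psi(0)=\psi(1)$, the polynomial $\lambda_1r^2+\lambda_2(1-r)^2$ is constant. Thus $\lambda=0$.

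Cyclic semicontinuity nearly restores the conjectured conclusion. In the rest of this section $K$ has a weakly compact base $B$. Then $\Lambda$ is solid, and every $y$ that is negative on $B$ belongs to $-\operatorname{int}\Lambda$. Put
$$|y|_B=\max_{\lambda\in B}|\langle y,\lambda\rangle|,\qquad \delta(f)=\sup\{\|d\|:\ d\in D_f(x),\ x\in X_\partial\}.$$
Let $\beta\in(0,\infty]$ be the least constant such that any finitely many vectors $y_i$ of the unit ball of $Y$ admit signs $\varepsilon_i=\pm1$ with $|\sum\varepsilon_iy_i|_B\le\beta$.

**Lemma 1.** *Let $E\subset Y$ and $c\in\mathbb R$. Either some $\lambda\in B$ satisfies $\langle y,\lambda\rangle\ge c$ for all $y\in E$, or some convex combination $z$ of points of $E$, with dyadic rational coefficients, satisfies $\max_{\lambda\in B}\langle z,\lambda\rangle<c$.*

*Proof.* If the first alternative fails, finitely many sets $\{\langle y_i,\cdot\rangle<c\}$, with $y_1,\dots,y_m\in E$, cover $B$. The image of $B$ under $\lambda\mapsto(\langle y_i,\lambda\rangle)_i$ is then a compact convex set disjoint from $[c,\infty)^m$. Strict separation gives the required convex combination. As the inequality is strict, its coefficients can be made dyadic. ∎

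**Theorem 4.** *Let $K$ have a weakly compact base $B$, and let $f$ be bounded and weakly cyclically lower semicontinuous.*

*(a) There is $\lambda\in B$ such that $f_\lambda$ is lower semicontinuous at all but countably many points.*

*(b) If $\beta<\infty$, there is $\lambda\in B$ such that*
$$\sum_{x\in X_\partial}\gamma_\lambda(x)\le2\beta\,\delta(f).\tag{4.1}$$

*Proof.* (a) Since $V$ is separable, $B$ is weakly metrizable. Hence $C(B)$ is separable, and the topology of $|\cdot|_B$ on $Y$ has a countable base. Call a basic set *thin* if it meets $D_f(x)$ for only countably many $x$. Let $E$ be the complement of the union of the thin sets. Then $D_f(x)\subset E$ for all but countably many $x$. It suffices to find $\lambda\in B$ that is nonnegative on $E$.

If there is none, we apply Lemma 1 and clear denominators. This gives $y_1,\dots,y_N\in E$, possibly repeated, whose sum has a negative maximum on $B$. Every $|\cdot|_B$-neighbourhood of $y_i$ contains jumps at uncountably many points. We can therefore replace the $y_i$ by nearby jumps at distinct points. The result is an element of $\Sigma_f\cap(-\operatorname{int}\Lambda)$, a contradiction.

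(b) Write $\delta=\delta(f)$ and suppose that (4.1) fails for every $\lambda\in B$. By (2.3) and Lemma 1, some dyadic convex combination $z$ of elements of $\Sigma_f$ satisfies
$$\max_{\lambda\in B}\langle z,\lambda\rangle<-2\beta\delta.\tag{4.2}$$
Inserting zero jumps, we can write it as a finite sum
$$z=\sum_{x\in A}\ \sum_{d\in D_f(x)}t_{x,d}\,d,\qquad t_{x,d}\in2^{-k}\mathbb Z_+,\qquad\sum_dt_{x,d}=1.$$

Suppose $k\ge1$. For each $x$, the number of $d$ with $2^kt_{x,d}$ odd is even. Group these jumps in pairs $(d,d')$. Choose signs $\varepsilon$, simultaneously for the pairs at all points, so that $|\sum\varepsilon(d-d')|_B\le2\beta\delta$. For each pair, add $\varepsilon2^{-k}$ to $t_{x,d}$ and subtract it from $t_{x,d'}$.

The new coefficients lie in $2^{-(k-1)}\mathbb Z_+$ and still add up to $1$ at each point. The sum has moved by at most $2^{1-k}\beta\delta$ in $|\cdot|_B$. After $k$ such rounds, exactly one jump is selected at each point of $A$. We obtain $s\in\Sigma_f$ with $|s-z|_B\le2\beta\delta$. By (4.2), $s\in-\operatorname{int}\Lambda$, a contradiction. ∎

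We use Spencer's theorem [18], extended to any number of vectors by the reduction in [13]. There is an absolute constant $\kappa$ such that any finitely many vectors in $[-1,1]^n$ admit signs for which their signed sum has maximum norm at most $\kappa\sqrt n$. In particular, $\beta<\infty$ in every finite-dimensional space. Theorems 3 and 4 now give the following.

**Corollary 1.** *Let $Y=\mathbb R^n$, let $f$ be bounded, and suppose that $f+g$ has a weakly minimal solution on $X_\partial$ for every continuous $g$. Then some $\lambda\in K\setminus\{0\}$ has summable gaps. If $\Lambda=\mathbb R^n_+$ and $Y$ carries the maximum norm, one can choose $\lambda\ge0$ with*
$$\sum_{i=1}^n\lambda_i=1,\qquad\sum_x\gamma_\lambda(x)\le2\kappa\sqrt n\,\delta(f).$$

The exceptional points cannot be removed, and the order $\sqrt n$ cannot be improved.

*Example 4.* Let $n\ge2$ and $\Lambda=\mathbb R^n_+$. Let $m>n/4$ be the largest power of $2$ with $2m\le n$, and let $H_1,\dots,H_m$ be the columns of a Hadamard matrix of order $m$. Extend $(H_k,-H_k)$ to a vector $w_k\in\mathbb R^n$ by repeating its first coordinate, and put
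$$d_k^\pm=\pm w_k-\frac1{2\sqrt m}(1,\dots,1).$$
Let $f:[0,m+1]\to\mathbb R^n$ vanish at the integers, be affine between them, and be continuous at the endpoints. Let its one-sided limits at $k=1,\dots,m$ be $d_k^-$ and $d_k^+$. Then $\delta(f)\le3/2$.

By orthogonality, a signed sum of $l\ge1$ different columns has maximum norm at least $\sqrt l$. Hence a sum of nonzero jumps at $l$ distinct points has a coordinate that is at least $\sqrt l-l/(2\sqrt m)>0$. Since $\Sigma_f$ is finite, $f$ is stably solvable by Theorem 2. Nevertheless, every $\lambda\ge0$ with $\sum\lambda_i=1$ satisfies $\gamma_\lambda(k)\ge1/(2\sqrt m)$, so
$$\sum_x\gamma_\lambda(x)\ge\frac{\sqrt m}2>\frac{\sqrt n}6\,\delta(f).$$

When the discontinuities are caused only by the weak topology, the exceptional set disappears. The conclusion conjectured in [11] then has an exact meaning.

**Corollary 2.** *Let $X_\partial$ be a convex weakly compact subset of a separable Banach space, with $\sigma$ the weak topology. Let $f:X_\partial\to Y=\mathbb R^n$ be bounded and uniformly continuous for the norm. Then $K_f^\sigma\ne\{0\}$ if and only if $f+g$ has a weakly minimal solution for every weakly continuous $g$.*

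*Proof.* If $\lambda\in K_f^\sigma\setminus\{0\}$, then $f_\lambda+g_\lambda$ has a minimizer, which is weakly minimal.

Conversely, take $\lambda$ from Corollary 1. Suppose that $x_k\rightharpoonup x$ and $f_\lambda(x_k)\le f_\lambda(x)-3\varepsilon$ for some $\varepsilon>0$. Fix $z\in X_\partial\setminus\{x\}$. For all small $t>0$, uniform continuity gives
$$f_\lambda((1-t)x_k+tz)\le f_\lambda((1-t)x+tz)-\varepsilon\qquad\text{for all }k.$$
Thus $\gamma_\lambda\ge\varepsilon$ on a segment, contrary to summability. ∎

## 5. Stably solvable problems without semicontinuous weighted sums

We now show that the hypothesis on $K$ in Theorem 4(a) cannot be weakened. The idea is to build jumps whose partial sums cannot stay bounded above, although their mean is zero.

A subspace $Y_0\subset Y$ is *norming* if, for some $c>0$,
$$\sup\{\langle y,\lambda\rangle:\ y\in Y_0,\ \|y\|\le1\}\ge c\|\lambda\|\qquad\forall\lambda\in V.$$
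Since $V$ is separable, every closed norming subspace contains a separable closed norming subspace.

**Lemma 2.** *Suppose that $K$ has no weakly compact base. Then there are a separable closed norming subspace $Y_0\subset Y$ and a normalized basic sequence $(\lambda_j)\subset K$ such that $\langle y,\lambda_j\rangle\to0$ for all $y\in Y_0$.*

*Proof.* Let $K_1=\{\lambda\in K:\|\lambda\|\le1\}$. Suppose first that $K_1$ is weakly compact. Put $e=\sum2^{-k}y_k$, where $(y_k)$ is $\tau$-dense in $\{y\in\Lambda:\|y\|\le1\}$. Since $K$ is closed and pointed, the bipolar theorem shows that $e$ is positive on $K\setminus\{0\}$. The closed base $\{\lambda\in K:\langle e,\lambda\rangle=1\}$ is not weakly compact, so it is unbounded. We obtain unit vectors $\lambda_j\in K$ with $\langle e,\lambda_j\rangle\to0$. Their only weak cluster point is $0$, so they are weakly null. Any separable closed norming $Y_0$ will do.

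If $K_1$ is not weakly compact, its weak-∗ closure in $V^{**}$ contains some $\Phi\notin V$. The subspace $\ker\Phi$ is norming, because the norm of $\lambda$ on it equals $\operatorname{dist}(\lambda,\mathbb R\Phi)$ and $V\oplus\mathbb R\Phi$ is a topological direct sum. Take a separable closed norming $Y_0\subset\ker\Phi$. From a net in $K_1$ converging to $\Phi$, select a sequence that tends to $0$ on $Y_0$ and has norms greater than $\|\Phi\|/2$. Normalize it.

In both cases $V$ embeds isomorphically in $Y_0^*$. A weak-∗ null sequence whose norms are bounded away from zero has a basic subsequence [2, Section 1.5]. ∎

Fix $Y_0$ and $(\lambda_j)$ as in Lemma 2. We need the theorem of van Aardenne-Ehrenfest ([1]; see also [12, Chapter 2]). For every $Q$ there is $N$ such that, for any $\xi_1,\dots,\xi_N\in[0,1)$, some $k\le N$ and $\alpha\in[0,1]$ satisfy
$$\bigl|\#\{t\le k:\xi_t<\alpha\}-k\alpha\bigr|>Q.\tag{5.1}$$

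**Lemma 3.** *There is a constant $C$ such that for every $R>0$ one can find integers $N,r$ with the following property. For every $j_0$ there are a power of two $M$ and vectors $v_1,\dots,v_M\in Y_0$ such that:*

1. *$\|v_i\|\le C$ and $\sum_iv_i=0$;*
2. *for any $i_1,\dots,i_N\in\{1,\dots,M\}$ there are $k\le N$ and a finite combination $\lambda=\sum_{j\ge j_0}t_j\lambda_j$ with*
$$t_j\ge0,\qquad\sum t_j\le r,\qquad\|\lambda\|\le1,\qquad\langle v_{i_1}+\dots+v_{i_k},\lambda\rangle>R.$$

*Proof.* Let $j_1<\dots<j_p$, let $I$ be an interval in $\{1,\dots,p\}$, and let $y\in Y$ with $\|y\|\le1$. There is $y^I\in Y_0$ such that
$$\|y^I\|\le C_0,\qquad\langle y^I,\lambda_{j_l}\rangle=\mathbf 1_I(l)\,\langle y,\lambda_{j_l}\rangle\quad(1\le l\le p),\tag{5.2}$$
where $C_0$ is independent of these choices. Indeed, the interval projections of a basic sequence are uniformly bounded. Also, since $Y_0$ is norming, any functional on a finite-dimensional subspace of $V$ extends to an element of $Y_0$ with at most $2/c$ times its norm. Put $C=4C_0$. There are two cases.

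*Case 1: for every $\eta>0$ there are $n$ and $j^*$ such that $\|\sum_{j\in A}\lambda_j\|\le\eta n$ for all $n$-element sets $A$ with $\min A\ge j^*$.*

Choose an integer $r>2R$, take $n,j^*$ for $\eta=1/r$, and put $N=nr$. Let $M\ge2N$ be a power of two, and choose $j_1<\dots<j_M$ beyond $j_0$ and $j^*$. By Hahn–Banach and (5.2), there are $y_i\in Y_0$ with $\|y_i\|\le C_0$ and $\langle y_i,\lambda_{j_l}\rangle=\delta_{il}$. Put $v_i=y_i-M^{-1}\sum_ly_l$.

If $l$ occurs $n_l\ge1$ times among $i_1,\dots,i_N$, then
$$\langle v_{i_1}+\dots+v_{i_N},\lambda_{j_l}\rangle=n_l-N/M\ge n_l/2.$$
If some $n_l\ge r$, take $\lambda=\lambda_{j_l}$. Otherwise at least $n$ different indices occur. In that case let $\lambda$ be $r/n$ times the sum of $n$ of the corresponding vectors $\lambda_{j_l}$. In both cases $\|\lambda\|\le1$ and the pairing, with $k=N$, is at least $r/2>R$.

*Case 2: there is $\eta>0$ such that, for all $n$ and $j^*$, some $n$-element set $A$ with $\min A\ge j^*$ has $\|\sum_{j\in A}\lambda_j\|>\eta n$.*

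Put $r=1$, take $N$ from (5.1) with $Q=2R/\eta+1$, and let $M\ge N$ be a power of two. Take such a set $A$ with $n\ge4M/\eta$ and $j^*=j_0$. Let $y\in Y$ be a unit vector norming its sum. At least $\eta n/2$ of the numbers $\langle y,\lambda_j\rangle$, $j\in A$, are at least $\eta/2$. Hence there are $j_1<\dots<j_{2M}$ in $A$ with
$$a_l:=\langle y,\lambda_{j_l}\rangle\ge\eta/2.$$
Using (5.2), put
$$y_i=y^{[1,i]}-y^{[M+1,M+i]},\qquad v_i=y_i-\frac1M\sum_{l=1}^My_l\qquad(1\le i\le M).$$
Given $i_1,\dots,i_N$, write $E(k,l)=\#\{t\le k:i_t<l\}-k(l-1)/M$. For $1\le l\le M$,
$$\Bigl\langle\sum_{t\le k}v_{i_t},\lambda_{j_l}\Bigr\rangle=-a_lE(k,l),\qquad\Bigl\langle\sum_{t\le k}v_{i_t},\lambda_{j_{M+l}}\Bigr\rangle=a_{M+l}E(k,l).\tag{5.3}$$

Apply (5.1) to $\xi_t=(i_t-1)/M$ and set $l=\lceil\alpha M\rceil+1$. Replacing $\alpha$ by $(l-1)/M$ leaves the count unchanged and changes $k\alpha$ by at most $1$. Thus $|E(k,l)|>2R/\eta$. Since $E(k,M+1)=0$, we have $l\le M$. One of the two pairings in (5.3) therefore exceeds $R$. ∎

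We can now prove the main result on scalarization.

**Theorem 5.** *For $V$, $K$ and $\Lambda$ as in Section 2, the following are equivalent:*

1. *$K$ has a weakly compact base;*
2. *for every bounded stably solvable mapping $f$ from a compact metrizable space into $Y$, there is $\lambda\in K\setminus\{0\}$ such that $f_\lambda$ is lower semicontinuous at all but countably many points.*

*If these conditions fail, there is a stably solvable $f:[0,1]\to Y$ with norm-compact image such that, for every $\lambda\in V\setminus\{0\}$, the function $f_\lambda$ fails to be lower semicontinuous at uncountably many points.*

*Proof.* Theorems 2 and 4(a) show that 1 implies 2. Suppose that $K$ has no weakly compact base, and take $Y_0$ and $(\lambda_j)$ from Lemma 2.

Let $\Delta\subset[0,1]$ be the Cantor set with its natural probability measure $\mu$. Let $U$ be the Banach space of norm-continuous mappings $u:\Delta\to Y_0$ with $\int u\,d\mu=0$, under the supremum norm. The function
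$$\rho(y)=\sup\{\langle y,\lambda\rangle:\ \lambda\in K,\ \|\lambda\|\le1\}$$
is monotone and $1$-Lipschitz, and $\rho(0)=0$.

*Step 1: generic partial sums are unbounded above.* For $R\in\mathbb N$, let $U_R$ consist of those $u\in U$ for which, for some $N$,
$$\min_{x_1,\dots,x_N\in\Delta}\ \max_{k\le N}\ \rho\bigl(u(x_1)+\dots+u(x_k)\bigr)>R.$$
This set is open. To see that it is dense, fix $u\in U$ and $\varepsilon>0$. Take $N,r$ from Lemma 3 for the number $C(R+1)/\varepsilon$. Since $u(\Delta)$ is a compact subset of $Y_0$, there is $j_0$ such that
$$|\langle u(x),\lambda_j\rangle|\le\frac1{Nr}\qquad(x\in\Delta,\ j\ge j_0).$$
Let $v_1,\dots,v_M$ be the corresponding vectors. Split $\Delta$ into $M$ clopen sets of equal measure, and let $w=\varepsilon v_i/C$ on the $i$-th set. Then $w\in U$ and $\|w\|\le\varepsilon$.

For any $x_1,\dots,x_N\in\Delta$, Lemma 3 gives $k\le N$ and $\lambda\in K$ with $\|\lambda\|\le1$ such that
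$$\Bigl\langle\sum_{i\le k}w(x_i),\lambda\Bigr\rangle>R+1,\qquad\Bigl|\Bigl\langle\sum_{i\le k}u(x_i),\lambda\Bigr\rangle\Bigr|\le1.$$
Hence $u+w\in U_R$.

*Step 2: generic ranges have dense span.* For $y\in Y_0$ and $m\in\mathbb N$, the set
$$\{u\in U:\ \operatorname{dist}(y,\operatorname{span}u(\Delta))<1/m\}$$
is open. It is also dense. Indeed, approximate any element of $U$ by a locally constant one. Split a basic clopen set on which the approximation is constant into two halves, and add $\varepsilon y$ on one half and $-\varepsilon y$ on the other. The span of the new range contains $y$.

Since $Y_0$ is separable, Baire's theorem gives $u\in\bigcap_RU_R$ whose range has dense span in $Y_0$. In particular, every sequence $(x_i)$ in $\Delta$, with repetitions allowed, satisfies
$$\sup_k\rho\bigl(u(x_1)+\dots+u(x_k)\bigr)=\infty.\tag{5.4}$$
Define $f=-u$ on $\Delta$ and $f=0$ on $[0,1]\setminus\Delta$. Its image is norm compact. Since $\Delta$ is closed and nowhere dense,
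$$D_f(x)=\{0,u(x)\}\quad(x\in\Delta),\qquad D_f(x)=\{0\}\quad(x\notin\Delta).\tag{5.5}$$

*Step 3: the weighted sums.* Let $\lambda\in V\setminus\{0\}$. The continuous function $\langle u(\cdot),\lambda\rangle$ is not identically zero, because $Y_0$ is norming. It has mean zero and $\mu$ has full support, so it is negative on a non-empty open subset of $\Delta$. By (5.5), $\gamma_\lambda>0$ on this uncountable set.

*Step 4: stable solvability.* Let $g$ be continuous and let $F\subset[0,1]$ be non-empty and closed. Put $h=f+g$ and $S=\operatorname{cl}_\tau h(F)$. Since $S$ is $\tau$-compact and $\Lambda$ is $\tau$-closed, Zorn's lemma shows that every point of $S$ lies above a minimal point of $S$.

Suppose that there is no efficient solution on $F$. By (2.1), (2.2) and (5.5), every minimal point of $S$ then has the form $h(x)+u(x)$ with $x\in F\cap\Delta$. We can therefore choose minimal points $a_k$ and points $x_k\in F\cap\Delta$ successively so that
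$$a_k=h(x_k)+u(x_k),\qquad a_{k+1}\le h(x_k).$$
Then $u(x_k)\le a_k-a_{k+1}$. Summing, we get
$$\rho\bigl(u(x_1)+\dots+u(x_k)\bigr)\le\rho(a_1-a_{k+1})\le\operatorname{diam}S<\infty$$
for all $k$. This contradicts (5.4). ∎

A closed cone $K$ has a bounded closed base exactly when its dual cone is solid. For reflexive spaces Theorem 5 thus takes the following form.

**Corollary 3.** *Under the assumptions of Section 2, let $Y$ be reflexive. Every bounded stably solvable mapping into $Y$ has a nontrivial weighted sum that is lower semicontinuous at all but countably many points if and only if $\operatorname{int}\Lambda\ne\emptyset$.*

*Remark 3.* Reflexivity matters because the weights are taken in the predual. The natural cone of $L^\infty(0,1)$ is solid, but $L^1_+(0,1)$ has no weakly compact base. Hence the mapping of Theorem 5 exists in $L^p(0,1)$ for every $1<p\le\infty$.
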